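\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\newcommand{\hA}{\widehat{\bm{A}}}
\newcommand{\hB}{\widehat{\bm{B}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Pareto-Optimal Solution of a Constrained Tropical Optimization Problem with Any Number of Objectives and Application to Location Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the simultaneous minimization of $m$ nonlinear functions of $n$ variables over an idempotent semifield, under a linear vector inequality and boundary constraints. Complete direct solutions have been known for one objective and for some problems with two. We solve the problem for every $m$: the Pareto frontier is described by $m$ trace equations and by an explicit parametrization, and all Pareto-optimal vectors are given in vector form. In the max-plus case with fixed $m\geq2$, the frontier has $O(n^{m})$ faces, and this order is attained. We extend the solution to general two-sided inequalities, for which the frontier may consist of exponentially many isolated points already when $m=2$. The results are applied to a weighted Chebyshev location problem with several groups of clients.
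\end{abstract}

\section{Introduction}

Tropical (idempotent) mathematics studies semirings in which addition is idempotent. Many minimax problems of operations research take a simple algebraic form over such semirings, as shown in the monographs by Cuninghame-Green \cite{CG}, Baccelli et al.\ \cite{BCOQ} and Butkovi\v{c} \cite{Butkovic}. In favorable cases, this form leads to formulas for both the optimal value and the whole solution set.

A result of this kind, motivated by facility location with Chebyshev distance, is due to Krivulin \cite{K14}, who minimized the function $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ under the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. He later added a term $\bm{x}^{-}\bm{A}\bm{x}$ to the objective \cite{K17}, and weights to the location problem \cite{K20}. Parsons, Sergeev and Wang \cite{PSW} allowed general two-sided inequalities as constraints, and gave bisection and Newton algorithms based on mean-payoff games.

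Less is known about problems with several objectives. For two objectives, all Pareto-optimal solutions were found under various constraints in \cite{Kbi,Ksch,Kcon,Kbox}. Hassan, Aminu and Muhammad \cite{HAM} recently studied two objectives under two-sided inequalities. For an arbitrary number of objectives, the results that we know concern selected solutions. Benek Gursoy, Mason and Sergeev \cite{BMS} showed that some minimax solution is Pareto-optimal, and Krivulin \cite{Klex} derived the max-ordering and lexicographic solutions.

In this paper, we obtain a complete direct solution for any number $m$ of objectives of the general form used in \cite{K17}, under all constraints of \cite{K14} (Theorem~\ref{T-main}). The formulas can be evaluated in time polynomial in both $m$ and the dimension $n$. We then determine the size of the Pareto frontier: for fixed $m\geq2$, the largest possible number of its faces has the exact order $n^{m}$ (Theorem~\ref{T-size}). Finally, we extend the solution to two-sided inequalities (Theorem~\ref{T-two}). We show that, among these, the constraints of \cite{K14} are the only ones that always give a convex region of attainable values, and that otherwise the frontier can be exponentially large (Theorem~\ref{T-limits}). This also corrects a convexity statement in \cite{HAM}.

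Our starting point is Krivulin's method of treating the optimal values as parameters in a linear inequality. For two objectives, the solvability condition of this inequality bounds a plane region, whose boundary can be traced directly. We replace this step by a trace test that applies to each objective separately, and count faces by a volume argument.

Section~\ref{S-PDN} fixes the notation, and Section~\ref{S-SLI} contains the facts on linear inequalities that we need. Section~\ref{S-OP} recalls earlier results, proves the new ones, and gives an example. Section~\ref{S-ALA} deals with location analysis.

\section{Preliminary Definitions and Notation}
\label{S-PDN}

We mainly use the notation of \cite{K14}, and refer to \cite{BCOQ,Butkovic} for background.

\subsection{Idempotent Semifield}

Let $(\mathbb{X},\oplus,\otimes,\zero,\one)$ be a commutative semiring in which $x\oplus x=x$ for all $x$, the non-zero elements form a multiplicative group, and every element has roots of all orders. The sign $\otimes$ is dropped. We write $x\leq y$ if $x\oplus y=y$. Both operations are monotone, and $x\oplus y\leq z$ holds exactly when $x\leq z$ and $y\leq z$. As in any lattice-ordered abelian group, $x\leq y$ is equivalent to $x^{j}\leq y^{j}$ for each integer $j\geq1$. The order is not assumed linear unless this is stated.

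The main example is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$. In arguments that concern this semifield alone, we use ordinary arithmetic notation.

\subsection{Matrix and Vector Algebra}

Matrix operations and the trace are defined by the usual formulas with $\oplus$ and $\otimes$, and inequalities are understood entry-wise. A vector is regular if none of its components is $\zero$. For a column vector $\bm{x}$, the row vector $\bm{x}^{-}$ has the components $x_{i}^{-1}$ where $x_{i}\ne\zero$, and $\zero$ elsewhere. Thus $\bm{h}^{-}\bm{x}\leq\one$ means that $x_{i}\leq h_{i}$ whenever $h_{i}\ne\zero$, which is $\bm{x}\leq\bm{h}$ if $\bm{h}$ is regular. For regular $\bm{x}$, the inequalities $\bm{x}^{-}\bm{A}\bm{x}\leq\theta$ and $\bm{A}\bm{x}\leq\theta\bm{x}$ are equivalent.

For any square matrix $\bm{A}$ of order $n$, we put
$$
\Tr(\bm{A})=\bigoplus_{j=1}^{n}\tr\bm{A}^{j},
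\qquad
\lambda(\bm{A})=\bigoplus_{j=1}^{n}(\tr\bm{A}^{j})^{1/j},
\qquad
\bm{A}^{\ast}=\bigoplus_{j=0}^{n-1}\bm{A}^{j}.
$$

The conditions $\Tr(\bm{A})\leq\one$ and $\lambda(\bm{A})\leq\one$ are equivalent. By a result of Carr\'e \cite{Carre}, they imply that $\bm{A}^{j}\leq\bm{A}^{\ast}$ for all $j\geq0$, and hence that $\bm{A}^{\ast}\bm{A}^{\ast}=\bm{A}^{\ast}$.

\section{Solutions to Linear Inequalities}
\label{S-SLI}

We rely on the following known result (see \cite{K15,K14}).

\begin{theorem}
\label{T-star}
The inequality $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{A})\leq\one$. Its regular solutions are then the vectors $\bm{x}=\bm{A}^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{b}$.
\end{theorem}

The next consequence appears in \cite{K17} for regular $\bm{d}$.

\begin{lemma}
\label{L-system}
The system $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$, $\bm{d}^{-}\bm{x}\leq\one$ has a regular solution if and only if $\Tr(\bm{A})\oplus\bm{d}^{-}\bm{A}^{\ast}\bm{b}\leq\one$. Its regular solutions are then the vectors $\bm{x}=\bm{A}^{\ast}\bm{u}$, where $\bm{u}$ is regular, $\bm{u}\geq\bm{b}$ and $\bm{d}^{-}\bm{A}^{\ast}\bm{u}\leq\one$.
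\end{lemma}
\begin{proof}
Theorem~\ref{T-star} gives the form of the solutions and the necessity of the condition. If the condition holds, we scale a regular vector $\bm{v}$ so that $\bm{d}^{-}\bm{A}^{\ast}\bm{v}\leq\one$, and take $\bm{u}=\bm{b}\oplus\bm{v}$.
\end{proof}

We now let the matrix depend on a parameter. The first statement below is a form of the cycle ratio formula for timed event graphs \cite{BCOQ}. The second is a test for the parameter to be minimal.

\begin{lemma}
\label{L-param}
Let $\Tr(\bm{B})\leq\one$, $\theta\ne\zero$ and $\bm{M}=\theta^{-1}\bm{A}\oplus\bm{B}$.
\begin{enumerate}
\item $\Tr(\bm{M})\leq\one$ if and only if $\theta\geq\lambda(\bm{A}\bm{B}^{\ast})$.
\item If $\Tr(\bm{M})\leq\one$, then $\theta=\lambda(\bm{A}\bm{B}^{\ast})$ if and only if $\theta=\tr(\bm{A}\bm{M}^{\ast})$.
\end{enumerate}
\end{lemma}
\begin{proof}
After replacing $\bm{A}$ by $\theta^{-1}\bm{A}$, we may assume that $\theta=\one$.

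If $\bm{M}\bm{x}\leq\bm{x}$ for a regular $\bm{x}$, then $\bm{B}^{\ast}\bm{x}=\bm{x}$, and so $\bm{A}\bm{B}^{\ast}\bm{x}\leq\bm{x}$. Conversely, if $\bm{A}\bm{B}^{\ast}\bm{u}\leq\bm{u}$ for a regular $\bm{u}$, then $\bm{x}=\bm{B}^{\ast}\bm{u}$ is regular and satisfies $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{A}\bm{x}\leq\bm{u}\leq\bm{x}$. The first statement now follows from Theorem~\ref{T-star}.

Suppose that $\Tr(\bm{M})\leq\one$. Put $a=\tr(\bm{A}\bm{M}^{\ast})$ and $\lambda=\lambda(\bm{A}\bm{B}^{\ast})\leq\one$. The matrix $\bm{A}\bm{M}^{\ast}$ is a sum of products $\bm{A}\bm{B}^{i_{1}}\cdots\bm{A}\bm{B}^{i_{j}}$ with $1\leq j\leq n$. Such a product is at most $(\bm{A}\bm{B}^{\ast})^{j}$, whose trace is at most $\lambda^{j}\leq\lambda$. Hence $a\leq\lambda$.

On the other hand, it follows from $\bm{A}\leq\bm{M}^{\ast}$, $\bm{B}^{\ast}\leq\bm{M}^{\ast}$ and $\bm{M}^{\ast}\bm{M}^{\ast}=\bm{M}^{\ast}$ that $(\bm{A}\bm{B}^{\ast})^{j}\leq\bm{A}\bm{M}^{\ast}$. Since $a\leq\one$, this gives $\lambda\leq a\oplus a^{1/2}\oplus\cdots\oplus a^{1/n}=a^{1/n}$. We have $a\leq\lambda\leq a^{1/n}\leq\one$, and thus $\lambda=\one$ exactly when $a=\one$.
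\end{proof}

\section{Optimization Problems}
\label{S-OP}

After a review of earlier solutions, we solve the problem with many objectives and examine its Pareto frontier. We then turn to particular cases, to more general constraints, and to an example.

\subsection{Previous Results}

The problem of \cite{K14} is to find the regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x},\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-old}
\end{equation}

\begin{theorem}[Krivulin \cite{K14}]
\label{T-old}
Suppose that $\bm{p}$ is non-zero, $\bm{q}$ and $\bm{h}$ are regular, and $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\one$. Problem \eqref{P-old} has the optimal value
$$
\theta=(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{p}\oplus\bm{q}^{-}\bm{B}^{\ast}\bm{g},
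$$
and its solutions are the vectors $\bm{B}^{\ast}\bm{u}$ with regular $\bm{u}$ between $\bm{g}\oplus\theta^{-1}\bm{p}$ and $((\bm{h}^{-}\oplus\theta^{-1}\bm{q}^{-})\bm{B}^{\ast})^{-}$.
\end{theorem}

In \cite{K17}, this theorem is extended to the objective $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$. The pair of objectives $(\bm{x}^{-}\bm{A}_{1}\bm{x},\bm{x}^{-}\bm{A}_{2}\bm{x})$ is treated without constraints in \cite{Kbi}, under $\bm{B}\bm{x}\leq\bm{x}$ in \cite{Kcon}, and under $\bm{g}\leq\bm{x}\leq\bm{h}$ in \cite{Ksch,Kbox}. In each of these papers, the Pareto frontier is shown to be a point or an arc of an explicit curve. All these problems are particular cases of the next one.

\subsection{New Optimization Problem with Many Objectives}

Given $\bm{A}_{k}\in\mathbb{X}^{n\times n}$, $\bm{p}_{k},\bm{q}_{k}\in\mathbb{X}^{n}$ and $r_{k}\in\mathbb{X}$, we define
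$$
f_{k}(\bm{x})=\bm{x}^{-}\bm{A}_{k}\bm{x}\oplus\bm{x}^{-}\bm{p}_{k}\oplus\bm{q}_{k}^{-}\bm{x}\oplus r_{k},
\qquad k=1,\ldots,m,
$$
and look for the regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{f}(\bm{x})=(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x})),\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\quad\bm{h}^{-}\bm{x}\leq\one.
\end{aligned}
\label{P-new}
\end{equation}
The vector $\bm{h}$ need not be regular, so some or all upper bounds may be absent.

The attainable region $\cR$ is the set of $\bth\in\mathbb{X}^{m}$ such that $\bm{f}(\bm{x})\leq\bth$ for some feasible $\bm{x}$. The Pareto frontier $\cP$ is the set of minimal elements of $\cR$. A feasible $\bm{x}$ is Pareto-optimal if $\bm{f}(\bm{x})\in\cP$. For $\bth\in\cP$ and feasible $\bm{x}$, the conditions $\bm{f}(\bm{x})\leq\bth$ and $\bm{f}(\bm{x})=\bth$ coincide.

The following lemma does not depend on the form of the problem. It is a version of the $\varepsilon$-constraint characterization of Pareto optimality \cite{Ehrgott}.

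\begin{lemma}
\label{L-sweep}
Suppose that, for all $\bth\in\cR$ and $k$, there is a least value $\varphi_{k}(\bth)$ that can replace $\theta_{k}$ without taking the vector out of $\cR$. Then $\cP$ consists of those $\bth\in\cR$ for which $\theta_{k}=\varphi_{k}(\bth)$ for all $k$. Moreover, the formulas
\begin{equation}
\theta_{k}=\varphi_{k}(\theta_{1},\ldots,\theta_{k-1},s_{k},\ldots,s_{m}),
\qquad k=1,\ldots,m,
\label{E-sweep}
\end{equation}
define a map $\bm{s}\mapsto\bth$ of $\cR$ onto $\cP$, which fixes every point of $\cP$.
\end{lemma}
\begin{proof}
A minimal element clearly satisfies $\theta_{k}=\varphi_{k}(\bth)$ for all $k$, and every vector with this property is fixed by the map. It remains to show that the image $\bth$ of any $\bm{s}\in\cR$ is minimal.

By induction on $k$, the vectors $(\theta_{1},\ldots,\theta_{k},s_{k+1},\ldots,s_{m})$ belong to $\cR$, and $\theta_{k}\leq s_{k}$. Let $\bth'\in\cR$ and $\bth'\leq\bth$. The vector $(\theta_{1},\ldots,\theta_{k-1},\theta_{k}',s_{k+1},\ldots,s_{m})$ is at least $\bth'$, and so lies in $\cR$. Therefore, $\theta_{k}'\geq\theta_{k}$ for each $k$, and $\bth'=\bth$.
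\end{proof}

We make the problem homogeneous in the standard way. Put $N=n+1$, and introduce the matrices of order $N$
$$
\hA_{k}=\begin{pmatrix}\bm{A}_{k}&\bm{p}_{k}\\ \bm{q}_{k}^{-}&r_{k}\end{pmatrix},
\qquad
\hB=\begin{pmatrix}\bm{B}&\bm{g}\\ \bm{h}^{-}&\zero\end{pmatrix},
\qquad
\bm{M}(\bth)=\hB\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\hA_{k}.
$$
We write $\bm{M}_{k}(\bth)$ for the last matrix with the term $\theta_{k}^{-1}\hA_{k}$ left out.

\begin{theorem}
\label{T-main}
Let $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\one$, and $\mu_{k}=\lambda(\hA_{k}\hB^{\ast})\ne\zero$ for all $k$. Then the following statements hold for problem \eqref{P-new}.
\begin{enumerate}
\item The Pareto frontier is the set of regular solutions of the equations
\begin{equation}
\theta_{k}=\tr(\hA_{k}\bm{M}(\bth)^{\ast}),
\qquad k=1,\ldots,m.
\label{E-trace}
\end{equation}
\item All points of the frontier, and no others, are obtained from the regular vectors $\bm{t}\in\mathbb{X}^{m}$ by setting $\tau=\lambda((t_{1}^{-1}\hA_{1}\oplus\cdots\oplus t_{m}^{-1}\hA_{m})\hB^{\ast})$ and
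\begin{equation}
\theta_{k}=\lambda\Big(\hA_{k}\Big(\hB\oplus\bigoplus_{l<k}\theta_{l}^{-1}\hA_{l}\oplus\tau^{-1}\bigoplus_{l>k}t_{l}^{-1}\hA_{l}\Big)^{\ast}\Big),
\quad k=1,\ldots,m.
\label{E-param}
\end{equation}
\item The Pareto-optimal solutions are the vectors
$$
\bm{x}=\bm{C}^{\ast}\bm{u},
\qquad
\bm{C}=\bm{B}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{A}_{k},
$$
where $\bth\in\cP$, and $\bm{u}$ is a regular vector such that
\begin{equation}
\bm{u}\geq\bm{g}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{p}_{k},
\qquad
\Big(\bm{h}^{-}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{q}_{k}^{-}\Big)\bm{C}^{\ast}\bm{u}\leq\one.
\label{E-u}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bm{y}$ be the vector $\bm{x}$ with the component $\one$ appended. Then $f_{k}(\bm{x})=\bm{y}^{-}\hA_{k}\bm{y}$, and the constraints become $\hB\bm{y}\leq\bm{y}$. They are consistent by Lemma~\ref{L-system}, and so $\Tr(\hB)\leq\one$. Since the matrices $\hA_{k}$ are non-zero, all vectors in $\cR$ are regular.

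For regular $\bth$, the vector $\bm{x}$ is feasible with $\bm{f}(\bm{x})\leq\bth$ if and only if $\bm{M}(\bth)\bm{y}\leq\bm{y}$. Every regular solution of this inequality can be scaled to have the last component $\one$. By Theorem~\ref{T-star},
\begin{equation}
\bth\in\cR
\quad\Longleftrightarrow\quad
\Tr(\bm{M}(\bth))\leq\one.
\label{E-region}
\end{equation}

If $\bth\in\cR$, then $\Tr(\bm{M}_{k}(\bth))\leq\one$, and we can apply Lemma~\ref{L-param} to the matrices $\hA_{k}$ and $\bm{M}_{k}(\bth)$. Its first statement shows that the assumption of Lemma~\ref{L-sweep} holds with
$$
\varphi_{k}(\bth)=\lambda(\hA_{k}\bm{M}_{k}(\bth)^{\ast}),
$$
where the right-hand side is at least $\mu_{k}$, and so is non-zero. Its second statement shows that $\theta_{k}=\varphi_{k}(\bth)$ is equivalent to the $k$th equation in \eqref{E-trace}. Thus $\cP$ is the set of solutions of \eqref{E-trace} that lie in $\cR$.

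We now check that every regular solution of \eqref{E-trace} lies in $\cR$. For $j\leq N$, expand $\bm{M}(\bth)^{j}$ into products of $j$ factors, each equal to $\hB$ or to some $\theta_{k}^{-1}\hA_{k}$. The product $\hB^{j}$ has trace at most $\one$. Any other product can be rotated cyclically, without change of trace, to begin with a factor $\theta_{k}^{-1}\hA_{k}$. Its trace is then at most
$$
\theta_{k}^{-1}\tr(\hA_{k}\bm{M}(\bth)^{j-1})
\leq
\theta_{k}^{-1}\tr(\hA_{k}\bm{M}(\bth)^{\ast})
=\one.
$$
Hence $\Tr(\bm{M}(\bth))\leq\one$, and the first statement is proved.

Take a regular vector $\bm{t}$, and note that $\tau\geq t_{1}^{-1}\mu_{1}$ is non-zero. By \eqref{E-region} and Lemma~\ref{L-param}, $\tau$ is the least scalar with $\tau\bm{t}\in\cR$. Formulas \eqref{E-param} are \eqref{E-sweep} for $\bm{s}=\tau\bm{t}$, and so produce a point of $\cP$. If $\bm{t}\in\cP$, then $\tau\leq\one$, and the minimality of $\bm{t}$ gives $\tau=\one$ and $\bth=\bm{t}$. Therefore, every point of $\cP$ is produced.

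Finally, fix $\bth\in\cP$. The inequalities $r_{k}\leq\theta_{k}$ hold since $\bth\in\cR$. The remaining conditions for a feasible $\bm{x}$ to have $\bm{f}(\bm{x})\leq\bth$, together with the constraints, form the system
\begin{equation}
\bm{C}\bm{x}\oplus\bm{g}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{p}_{k}\leq\bm{x},
\qquad
\Big(\bm{h}^{-}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{q}_{k}^{-}\Big)\bm{x}\leq\one.
\label{E-system}
\end{equation}
Lemma~\ref{L-system} applied to this system yields the third statement.
\end{proof}

The case $m=1$ shows that $\mu_{k}$ is the minimum of $f_{k}$ alone. The assumptions of the theorem thus say only that the problem is feasible and that each objective is bounded away from $\zero$. Since $\tau\bm{t}$ does not change when $\bm{t}$ is scaled, the parametrization has $m-1$ free parameters.

In $\mathbb{R}_{\max,+}$, both the Kleene star and $\lambda$ are computed in $O(n^{3})$ operations by the algorithms of Floyd--Warshall and Karp (see \cite{Butkovic}). Testing a point by \eqref{E-trace} then takes $O(n^{3}+mn^{2})$ operations, and evaluating \eqref{E-param} takes $O(mn^{3})$.

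In the graph of $\bm{M}(\bth)$ over this semifield, equations \eqref{E-trace} mean that no cycle has positive weight, and that each objective contributes an arc to a cycle of zero weight. A related test of efficiency for minimax location on trees is due to Tansel, Francis and Lowe \cite{TFL}.

\subsection{Explicit Form and Size of the Pareto Frontier}

Throughout this subsection, the assumptions of Theorem~\ref{T-main} are in force. We first remove the unknown $\bth$ from the matrices.

Let $\Lambda$ be the set of non-negative integer vectors $\bal=(\alpha_{1},\ldots,\alpha_{m})$ whose sum $|\bal|$ is between $1$ and $N$, and let $\bm{e}_{k}\in\Lambda$ be the unit vectors. For $\bal\in\Lambda$, we define
$$
\bm{S}_{\bm{0}}=\bm{I},
\qquad
\bm{S}_{\bal}=\bigoplus_{k:\,\alpha_{k}\geq1}\hA_{k}\hB^{\ast}\bm{S}_{\bal-\bm{e}_{k}},
\qquad
c_{\bal}=\tr\bm{S}_{\bal}.
$$

\begin{corollary}
\label{C-explicit}
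A regular vector $\bth$ lies in $\cR$ if and only if $\theta_{1}^{\alpha_{1}}\cdots\theta_{m}^{\alpha_{m}}\geq c_{\bal}$ for all $\bal\in\Lambda$. It lies in $\cP$ if and only if
\begin{equation}
\theta_{k}=\bigoplus_{\bal\in\Lambda:\,\alpha_{k}\geq1}\Big(c_{\bal}\bigotimes_{l\ne k}\theta_{l}^{-\alpha_{l}}\Big)^{1/\alpha_{k}},
\qquad k=1,\ldots,m.
\label{E-explicit}
\end{equation}
\end{corollary}
\begin{proof}
Put $\bm{T}=(\theta_{1}^{-1}\hA_{1}\oplus\cdots\oplus\theta_{m}^{-1}\hA_{m})\hB^{\ast}$. By \eqref{E-region} and Lemma~\ref{L-param}, $\bth\in\cR$ if and only if $\Tr(\bm{T})\leq\one$. Induction on $j$ gives $\bm{T}^{j}=\bigoplus_{|\bal|=j}\theta_{1}^{-\alpha_{1}}\cdots\theta_{m}^{-\alpha_{m}}\bm{S}_{\bal}$, which proves the first claim. Equations \eqref{E-explicit} imply all inequalities of this claim. For $\bth\in\cR$, their right-hand sides are the values $\varphi_{k}(\bth)$, and so Lemma~\ref{L-sweep} gives the second claim.
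\end{proof}

In $\mathbb{R}_{\max,+}$, the region $\cR$ is therefore the convex polyhedron given by $\bal\cdot\bth\geq c_{\bal}$, where the inequalities with $c_{\bal}=-\infty$ are omitted. For fixed $m$, there are $O(n^{m})$ inequalities. A general polyhedron in $\mathbb{R}^{m}$ with this many facets can have about $n^{m\lfloor m/2\rfloor}$ faces. The next result shows that $\cR$ is much simpler, and also that the number of inequalities has the best possible order.

\begin{theorem}
\label{T-size}
Consider problem \eqref{P-new} in $\mathbb{R}_{\max,+}$.
\begin{enumerate}
\item The frontier $\cP$ is the union of the bounded faces of $\cR$.
\item The polyhedron $\cR$ has fewer than $\binom{n+m+1}{m}$ facets, and at most $\binom{m}{j}(n+1)^{m}$ faces of dimension $j$.
\item For all $m\geq2$ and $n\geq2m$, there is a problem in which $\cP$ contains at least $(\lfloor n/m\rfloor-1)^{m}/2$ facets of $\cR$.
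\end{enumerate}
\end{theorem}
\begin{proof}
The region $\cR$ is closed under increasing the components, and satisfies $\theta_{k}\geq\mu_{k}$ for all $k$. Hence it has dimension $m$, its recession cone is the non-negative orthant, and each of its faces contains a vertex.

Call $\bal$ active at $\bth\in\cR$ if $\bal\cdot\bth=c_{\bal}$. The point $\bth$ is minimal if and only if, for each $k$, some active $\bal$ has $\alpha_{k}>0$. The smallest face that contains $\bth$ has the recession cone $\{\bm{z}\geq0:\bal\cdot\bm{z}=0\text{ for all active }\bal\}$. This cone is trivial under the same condition, which proves the first statement.

The bound on the facets is the size of $\Lambda$ plus one. To count the other faces, we use a volume argument familiar from tropical hypersurfaces and tight spans \cite{HJ}. The inner normal cone at a vertex is generated by the active vectors $\bal$. We triangulate each of these cones into simplicial cones generated by active vectors.

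A simplicial cone with generators $\bal^{1},\ldots,\bal^{m}$ contains the simplex with vertices $\bm{0},\bal^{1},\ldots,\bal^{m}$. This simplex has integer vertices, and so its volume is at least $1/m!$. The simplices obtained from all vertices have disjoint interiors, and lie in the simplex $\{\bm{z}\geq0:z_{1}+\cdots+z_{m}\leq N\}$ of volume $N^{m}/m!$. Thus there are at most $N^{m}$ simplicial cones in total.

The normal cone of a $j$-dimensional face $F$ is an $(m-j)$-dimensional face of the normal cone at a vertex of $F$. It therefore contains an $(m-j)$-dimensional face of one of the simplicial cones. The latter face determines $F$, since the normal cones of distinct faces have disjoint relative interiors. Each simplicial cone has $\binom{m}{j}$ faces of dimension $m-j$, and the second statement follows.

To prove the third statement, put $L=\lfloor n/m\rfloor$. We use only the variables $x_{1},\ldots,x_{mL}$, and write $x_{0}$ for $x_{mL}$. The objectives are
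$$
f_{k}(\bm{x})=\max\Big(-1,\max_{(k-1)L<i\leq kL}(x_{i}-x_{i-1})\Big).
$$
Let $\Pi$ be the set of coprime pairs $(a,b)$ with $1\leq a,b\leq L-1$. For a small $\varepsilon>0$, we impose the constraints
\begin{align*}
x_{2L-b}+2\sqrt{ab}&\leq x_{a},&&(a,b)\in\Pi;\\
x_{kL}+\varepsilon(L^{2}-a^{2})&\leq x_{(k-1)L+a},&&3\leq k\leq m,\quad1\leq a\leq L-1.
\end{align*}

Represent each inequality $x_{j}+w\leq x_{i}$ by an arc from $i$ to $j$ of weight $w$. The constraints alone give an acyclic graph, and so are consistent. The condition $f_{k}(\bm{x})\leq\theta_{k}$ requires $\theta_{k}\geq-1$, and adds the arcs from $i-1$ to $i$ of weight $-\theta_{k}$ for $(k-1)L<i\leq kL$.

All arcs go forward around the circle $0,1,\ldots,mL=0$, and none jumps over the nodes $0,2L,3L,\ldots$ Hence an elementary cycle makes exactly one turn and visits all these nodes. Between two consecutive ones, it can use at most one arc of the constraints. By Theorem~\ref{T-star}, the region $\cR$ is given by $\theta_{k}\geq-1$ and
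$$
G(\theta_{1},\theta_{2})+H(\theta_{3})+\cdots+H(\theta_{m})\leq0,
$$
where
\begin{align*}
G(\theta_{1},\theta_{2})&=\max\Big(-L\theta_{1}-L\theta_{2},\max_{(a,b)\in\Pi}(2\sqrt{ab}-a\theta_{1}-b\theta_{2})\Big),\\
H(\theta)&=\max_{1\leq i\leq L}(\varepsilon(L^{2}-i^{2})-i\theta).
\end{align*}

Fix $(a,b)\in\Pi$ and $a_{3},\ldots,a_{m}\in\{1,\ldots,L\}$. Put $\eta=\varepsilon\sum_{k\geq3}(L^{2}+a_{k}^{2})$, and consider the point
$$
\theta_{1}=\sqrt{b/a}+\eta/a,
\qquad
\theta_{2}=\sqrt{a/b},
\qquad
\theta_{k}=-2\varepsilon a_{k},\quad k\geq3.
$$

The $i$th term of $H(\theta_{k})$ equals $\varepsilon(L^{2}+a_{k}^{2}-(i-a_{k})^{2})$. The maximum is attained only at $i=a_{k}$, and these maxima add up to $\eta$. The term of $G$ for the pair $(a,b)$ equals $-\eta$. At $\varepsilon=0$, all other terms of $G$ are negative, because
$$
a'\sqrt{b/a}+b'\sqrt{a/b}\geq2\sqrt{a'b'},
$$
with equality only if $a'/b'=a/b$. There are finitely many choices of $(a,b,a_{3},\ldots,a_{m})$. We can therefore take $\varepsilon$ so small that, for all of them, the term for $(a,b)$ is the only maximal term of $G$, and all $\theta_{k}>-1$.

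Near the chosen point, $\cR$ then coincides with a half-space that has this point on its boundary and has the normal $(a,b,a_{3},\ldots,a_{m})$. This gives a facet, which is bounded since its normal is positive. Different choices give non-proportional normals, since $a$ and $b$ are coprime. Finally, the sum of $p^{-2}$ over all primes $p$ is less than $1/2$, and so $|\Pi|\geq(L-1)^{2}/2$. We obtain $|\Pi|L^{m-2}\geq(L-1)^{m}/2$ bounded facets.
\end{proof}

For fixed $m\geq2$, the largest number of faces of the frontier thus has the exact order $n^{m}$. The bounds on the facets also remain close when $m$ grows: for $n\geq4m$, their largest number lies between $(n/(2m))^{m}/2$ and $(5n/m)^{m}$.

\subsection{Particular Cases}

When all objectives have the form used in \eqref{P-old}, the frontier depends on the data only through $m(m+1)/2$ scalars.

\begin{corollary}
\label{C-linear}
Let $f_{k}(\bm{x})=\bm{x}^{-}\bm{p}_{k}\oplus\bm{q}_{k}^{-}\bm{x}$ with non-zero $\bm{p}_{k}$ and regular $\bm{q}_{k}$, and let $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\one$. Define
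$$
\mu_{k}=(\bm{q}_{k}^{-}\bm{B}^{\ast}\bm{p}_{k})^{1/2}\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{p}_{k}\oplus\bm{q}_{k}^{-}\bm{B}^{\ast}\bm{g},
\qquad
d_{kl}=\bm{q}_{k}^{-}\bm{B}^{\ast}\bm{p}_{l}\oplus\bm{q}_{l}^{-}\bm{B}^{\ast}\bm{p}_{k}.
$$

Then $\cR$ is given by the inequalities $\theta_{k}\geq\mu_{k}$ and $\theta_{k}\theta_{l}\geq d_{kl}$ for $k\ne l$, and $\cP$ by the equations
\begin{equation}
\theta_{k}=\mu_{k}\oplus\bigoplus_{l\ne k}d_{kl}\theta_{l}^{-1},
\qquad k=1,\ldots,m.
\label{E-linear}
\end{equation}
The Pareto-optimal solutions are $\bm{x}=\bm{B}^{\ast}\bm{u}$, where $\bth\in\cP$, $\bm{u}$ is regular, and
$$
\bm{g}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{p}_{k}
\leq\bm{u}\leq
\Big(\Big(\bm{h}^{-}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{q}_{k}^{-}\Big)\bm{B}^{\ast}\Big)^{-}.
$$
In $\mathbb{R}_{\max,+}$, the frontier has dimension at most $\lfloor m/2\rfloor$ and at most $2^{m-1}$ vertices, for every $n$.
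\end{corollary}
\begin{proof}
Note that $\mu_{k}\geq(\bm{q}_{k}^{-}\bm{p}_{k})^{1/2}$ is non-zero. By Lemma~\ref{L-system}, system \eqref{E-system} with $\bm{C}=\bm{B}$ has a regular solution if and only if
$$
\Big(\bm{h}^{-}\oplus\bigoplus_{k=1}^{m}\theta_{k}^{-1}\bm{q}_{k}^{-}\Big)\bm{B}^{\ast}\Big(\bm{g}\oplus\bigoplus_{l=1}^{m}\theta_{l}^{-1}\bm{p}_{l}\Big)\leq\one.
$$
Expanding the product gives the inequalities for $\cR$. Equations \eqref{E-linear} imply these inequalities, and their right-hand sides are the values $\varphi_{k}(\bth)$. Lemma~\ref{L-sweep} now describes $\cP$, and Lemma~\ref{L-system} describes the solutions.

In $\mathbb{R}_{\max,+}$, the inequalities can be written with the normals $2\bm{e}_{k}$ and $\bm{e}_{k}+\bm{e}_{l}$. On a bounded face, the supports of the active normals cover all $m$ indices. The same is true for a basis chosen among these normals, and so their rank is at least $m/2$. This bounds the dimension. Furthermore, the components of each normal add up to $2$, and so the determinant of any $m$ normals is even. The simplices in the proof of Theorem~\ref{T-size} then have volume at least $2/m!$, and lie in a simplex of volume $2^{m}/m!$. This bounds the number of vertices.
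\end{proof}

For $m=1$, equation \eqref{E-linear} is $\theta_{1}=\mu_{1}$, and we recover Theorem~\ref{T-old}. If, in $\mathbb{R}_{\max,+}$, all $\mu_{k}=0$ and the numbers $d_{kl}$ form a metric, then \eqref{E-linear} defines the tight span of this metric. In that setting, the two bounds of the corollary are known \cite{Dress,HJ}.

\subsection{Problems with Two-Sided Inequality Constraints}

We now assume the order on $\mathbb{X}$ to be linear, and consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&(f_{1}(\bm{x}),\ldots,f_{m}(\bm{x})),\\
&\text{subject to}&&\bm{U}\bm{y}\leq\bm{V}\bm{y},\qquad\bm{y}=\begin{pmatrix}\bm{x}\\ \one\end{pmatrix},
\end{aligned}
\label{P-two}
\end{equation}
where $\bm{U}=(u_{ij})$ and $\bm{V}=(v_{ij})$ have $N$ columns. These are the constraints of \cite{PSW,HAM}. We assume that a regular feasible vector exists, and that $\lambda(\hA_{k})\ne\zero$ for all $k$. A zero row of $\bm{V}$ then gives a trivial inequality, and is removed.

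A selection $\sigma$ assigns to each row $i$ a column $\sigma(i)$ with $v_{i\sigma(i)}\ne\zero$. Selections are the positional strategies of \cite{PSW}. Let $\bm{B}_{\sigma}$ be the matrix of order $N$ with the $(j,l)$ entry $\bigoplus_{i:\sigma(i)=j}v_{ij}^{-1}u_{il}$. Each component of $\bm{V}\bm{y}$ equals one of its terms, and hence
\begin{equation}
\bm{U}\bm{y}\leq\bm{V}\bm{y}
\quad\Longleftrightarrow\quad
\bm{B}_{\sigma}\bm{y}\leq\bm{y}\text{ for some }\sigma.
\label{E-union}
\end{equation}
We write $\bm{M}^{\sigma}(\bth)$ and $\bm{M}_{k}^{\sigma}(\bth)$ for the earlier matrices with $\bm{B}_{\sigma}$ in place of $\hB$.

It is also known that the solutions of $\bm{U}\bm{y}\leq\bm{V}\bm{y}$ are exactly the vectors $\bm{G}\bm{v}$ for a suitable finite matrix $\bm{G}=(g_{ij})$ (see \cite{Butkovic}). We call $\bm{G}$ a generating matrix, and take its columns $\bm{g}_{j}$ to be non-zero. It has no zero rows, since a regular solution exists.

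\begin{theorem}
\label{T-two}
The Pareto frontier of problem \eqref{P-two} is the set of regular solutions of the equations $\theta_{k}=\varphi_{k}(\bth)$, $k=1,\ldots,m$, and is the image of $\cR$ under \eqref{E-sweep}, where
\begin{equation}
\varphi_{k}(\bth)=\min\{\lambda(\hA_{k}\bm{M}_{k}^{\sigma}(\bth)^{\ast}):\Tr(\bm{M}_{k}^{\sigma}(\bth))\leq\one\}.
\label{E-phisigma}
\end{equation}
An equation is taken to fail if it involves a minimum over an empty set. A vector $\bm{x}$ is Pareto-optimal if and only if $\bm{y}=\bm{M}^{\sigma}(\bth)^{\ast}\bm{u}$ for some $\bth\in\cP$, regular $\bm{u}$, and $\sigma$ with $\Tr(\bm{M}^{\sigma}(\bth))\leq\one$.

Suppose, in addition, that the objectives are as in Corollary~\ref{C-linear}. Append $\zero$ to all $\bm{p}_{l}$ and $\bm{q}_{l}$, let $\bm{e}=(\zero,\ldots,\zero,\one)^{T}$, and put
$$
\bm{a}=\bm{e}\oplus\bigoplus_{l\ne k}\theta_{l}^{-1}\bm{p}_{l},
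\qquad
\bm{c}^{-}=\bm{e}^{-}\oplus\bigoplus_{l\ne k}\theta_{l}^{-1}\bm{q}_{l}^{-}.
$$
Then, with $J_{i}=\{j:g_{ij}\ne\zero,\ a_{i}\bm{c}^{-}\bm{g}_{j}\leq g_{ij}\}$ and $\bm{p}_{k}=(p_{ki})$, we have
\begin{equation}
\varphi_{k}(\bth)=\bigoplus_{i=1}^{N}\min_{j\in J_{i}}\Big((g_{ij}^{-1}p_{ki}\bm{q}_{k}^{-}\bm{g}_{j})^{1/2}\oplus g_{ij}^{-1}(p_{ki}\bm{c}^{-}\bm{g}_{j}\oplus a_{i}\bm{q}_{k}^{-}\bm{g}_{j})\Big).
\label{E-phigen}
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{E-union} and the argument for \eqref{E-region}, a regular $\bth$ lies in $\cR$ if and only if $\Tr(\bm{M}^{\sigma}(\bth))\leq\one$ for some $\sigma$. By Lemma~\ref{L-param}, this holds exactly when the set in \eqref{E-phisigma} is non-empty and $\theta_{k}$ is at least its minimum. The minimum does not depend on $\theta_{k}$, and is at least $\lambda(\hA_{k})\ne\zero$. Lemma~\ref{L-sweep} now gives the frontier, and Theorem~\ref{T-star} gives the solutions.

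To prove \eqref{E-phigen}, put $\bm{b}=\bm{a}\oplus\theta_{k}^{-1}\bm{p}_{k}$ and $\bm{d}^{-}=\bm{c}^{-}\oplus\theta_{k}^{-1}\bm{q}_{k}^{-}$. Then $\bth\in\cR$ if and only if some regular $\bm{y}=\bm{G}\bm{v}$ satisfies $\bm{b}\leq\bm{y}$ and $\bm{d}^{-}\bm{y}\leq\one$, as these two inequalities force $y_{N}=\one$. The row $\bm{d}^{-}\bm{G}$ is regular, and the second inequality means that $\bm{v}\leq(\bm{d}^{-}\bm{G})^{-}$. The largest such $\bm{v}$ gives a regular $\bm{y}$. Hence $\bth\in\cR$ if and only if $\bm{b}\leq\bm{G}(\bm{d}^{-}\bm{G})^{-}$.

The last inequality says that, for each $i$, there is $j$ with $g_{ij}\ne\zero$ and
$$
(a_{i}\oplus\theta_{k}^{-1}p_{ki})(\bm{c}^{-}\bm{g}_{j}\oplus\theta_{k}^{-1}\bm{q}_{k}^{-}\bm{g}_{j})\leq g_{ij}.
$$
After expansion, the term free of $\theta_{k}$ gives the condition $j\in J_{i}$, and the other terms give the lower bound on $\theta_{k}$ that stands under the minimum in \eqref{E-phigen}.
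\end{proof}

Formula \eqref{E-phigen} extends the expression for $\theta$ in Theorem~\ref{T-old} to any number of objectives and any tropical polyhedron. Once $\bm{a}$ and $\bm{c}$ are formed, it is evaluated in time linear in the size of $\bm{G}$. However, the numbers of selections and of generators may be exponential in the size of $\bm{U}$ and $\bm{V}$. The next theorem shows that the convexity and the polynomial size established in Theorem~\ref{T-size} are indeed lost. Its first statement is close in spirit to the description of sets that are convex in both the tropical and the ordinary sense \cite{JK}.

\begin{theorem}
\label{T-limits}
Consider problem \eqref{P-two} in $\mathbb{R}_{\max,+}$ with $m=2$.
\begin{enumerate}
\item The region $\cR$ is convex for every pair of objectives if and only if the feasible set can be defined by constraints of the form used in \eqref{P-new}.
\item For each $s\geq1$, there is a problem with $2s+2$ variables, $3s+2$ inequalities, and objectives $|x_{1}|$ and $|x_{2}|$, whose frontier consists of exactly $2^{s}$ points.
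\end{enumerate}
\end{theorem}
\begin{proof}
The constraints in \eqref{P-new} give a convex region by Corollary~\ref{C-explicit}. Conversely, suppose that $\cR$ is always convex. Let $K$ be the set of solutions of $\bm{U}\bm{y}\leq\bm{V}\bm{y}$ in $\mathbb{R}^{N}$. It is closed under component-wise maxima and under adding a constant to all components. By \eqref{E-union}, it is the union of the polyhedra $K_{\sigma}$ defined by $\bm{B}_{\sigma}\bm{y}\leq\bm{y}$.

We first show that $K$ is closed under minima. Take $\bm{y},\bm{z}\in K$ and an index $j$, and define the functions of $\bm{w}\in K$
$$
f_{1}=\max_{i}(w_{i}-y_{i})-(w_{j}-y_{j}),
\qquad
f_{2}=\max_{i}(w_{i}-z_{i})-(w_{j}-z_{j}).
$$
They have the form $\bm{w}^{-}\hA_{k}\bm{w}$ with $\lambda(\hA_{k})=0$, and so are admissible objectives. Each has the minimum $0$ on $K$. We may normalize $\bm{w}$ by $w_{j}=0$, after which both functions are non-decreasing.

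Let $K_{\sigma}$ be non-empty, and $\bm{b}$ be the $j$th column of $\bm{B}_{\sigma}^{\ast}$, so that $b_{j}=0$. Every normalized $\bm{w}\in K_{\sigma}$ satisfies $\bm{w}=\bm{B}_{\sigma}^{\ast}\bm{w}\geq\bm{b}$. For large $T$, the vector with the components $\max(b_{i},w_{i}-T)$ is a normalized element of $K_{\sigma}$, at which both functions have the same values as at $\bm{b}$. Thus the two functions attain their minima on $K_{\sigma}$ simultaneously, and $\cR$ is a finite union of translates of the non-negative quadrant.

If this union had more than one minimal point, the midpoint of two neighboring minimal points would lie outside it. By convexity, the minimal point is unique, and so is $(0,0)$. We take $\bm{w}^{j}\in K$ with $f_{1}=f_{2}=0$, and shift it to have the $j$th component $\min(y_{j},z_{j})$. Then $\bm{w}^{j}\leq\min(\bm{y},\bm{z})$, and hence $\min(\bm{y},\bm{z})=\max_{j}\bm{w}^{j}\in K$.

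Now let $\beta_{ij}$ be the infimum of $y_{i}-y_{j}$ over $K$. It is either $-\infty$ or attained, as $K$ is a finite union of polyhedra. Suppose that $\bm{z}\in\mathbb{R}^{N}$ satisfies $z_{i}-z_{j}\geq\beta_{ij}$ for all $i,j$. Choose $\bm{y}^{ij}\in K$ with the $j$th component $z_{j}$ and the $i$th component at most $z_{i}$. Then $\bm{z}=\max_{j}\min_{i}\bm{y}^{ij}\in K$. Therefore, $K$ is defined by the inequalities $y_{i}-y_{j}\geq\beta_{ij}$, which take the required form when $y_{N}=0$.

For the second statement, we use the variables $\xi_{i},\eta_{i}$ for $i=0,\ldots,s$, with $x_{1}=\xi_{0}$ and $x_{2}=\eta_{0}$. The constraints are $\xi_{s}\geq2^{s}$, $\eta_{s}\geq2^{s}$, and
$$
\xi_{i}\leq\max(\xi_{i-1},\eta_{i-1})-2^{s-i},
\qquad
\eta_{i}\leq\xi_{i-1}+2^{s-i},
\qquad
\eta_{i}\leq\eta_{i-1}+2^{s-i}
$$
for $i=1,\ldots,s$. Let $T_{i}$ be the set of pairs $(\xi_{i},\eta_{i})$ that extend to a solution of all constraints on the variables with indices $i,\ldots,s$. Denote by $Q(z)$ the quadrant $\xi\geq2^{s}+z$, $\eta\geq2^{s}-z$. We claim that $T_{i}$ is the union of $Q(z)$ over all sums $z=\pm1\pm2\pm\cdots\pm2^{s-i-1}$, where the empty sum for $i=s$ is $0$.

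The claim holds for $i=s$. Assume it for some $i\geq1$, and put $c=2^{s-i}$. A pair $(\xi,\eta)$ lies in $T_{i-1}$ if and only if $(\max(\xi,\eta)-c,\min(\xi,\eta)+c)\in T_{i}$. This means that, for one of the sums $z$,
$$
\max(\xi,\eta)\geq2^{s}+(z+c),
\qquad
\min(\xi,\eta)\geq2^{s}-(z+c).
$$
Since $z+c>0$, these inequalities define $Q(z+c)\cup Q(-z-c)$, which proves the claim for $i-1$.

Both coordinates are positive on $T_{0}$. The frontier therefore consists of the points $(2^{s}+z,2^{s}-z)$ for the $2^{s}$ odd integers $z$ with $|z|<2^{s}$.
\end{proof}

The objectives in the second statement have the form $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$. For $s=1$, the points $(1,3)$ and $(3,1)$ are attainable, whereas $(2,2)$ is not. Hence the convexity of the attainable region, asserted for such objectives in \cite[Theorem~5.2(i)]{HAM}, does not hold under general two-sided constraints.

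\subsection{Numerical Example}

We take the data of the example in \cite{K14}, given in $\mathbb{R}_{\max,+}$ by
$$
\bm{B}=\begin{pmatrix}0&-4\\-8&-6\end{pmatrix},
\quad
\bm{g}=\begin{pmatrix}2\\-8\end{pmatrix},
\quad
\bm{h}=\begin{pmatrix}6\\8\end{pmatrix},
\quad
\bm{p}_{1}=\begin{pmatrix}3\\14\end{pmatrix},
\quad
\bm{q}_{1}=\begin{pmatrix}-12\\-4\end{pmatrix},
$$
and add two objectives with $\bm{p}_{2}=\bm{q}_{2}=(12,8)^{T}$ and $\bm{p}_{3}=\bm{q}_{3}=(4,-8)^{T}$.

The rows $\bm{q}_{k}^{-}\bm{B}^{\ast}$ are $(12,8)$, $(-12,-8)$ and $(0,8)$, and $\bm{h}^{-}\bm{B}^{\ast}=(-6,-8)$. The scalars in Corollary~\ref{C-linear} are
$$
\mu_{1}=14,\quad\mu_{2}=6,\quad\mu_{3}=2,
\qquad
d_{12}=24,\quad d_{13}=22,\quad d_{23}=16.
$$

The solutions of \eqref{E-linear} form three segments that meet at $(15,9,7)$. The segments and the corresponding Pareto-optimal vectors are
\begin{align*}
\bth&=(15-t,9+t,7+t),&&0\leq t\leq1,&\bm{x}&=(3-t,-1+t)^{T};\\
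\bth&=(15+t,9-t,7+t),&&0\leq t\leq3,&\bm{x}&=(3+t,-1+t)^{T};\\
\bth&=(15+t,9+t,7-t),&&0\leq t\leq5,&\bm{x}&=(u,-1-t)^{T};
\end{align*}
where $\max(2,3-t)\leq u\leq\min(3+t,7-t)$. The Pareto-optimal vectors thus fill two segments and a quadrilateral. The first objective alone is minimized on the segment from $(2,0)^{T}$ to $(2,6)^{T}$, of which only the first point is Pareto-optimal.

\section{Application to Location Analysis}
\label{S-ALA}

Suppose that a facility serves $m$ groups of clients, and that each group judges the location by its worst-served member. The clients are indexed by disjoint non-empty finite sets $I_{1},\ldots,I_{m}$. Client $j$ has a position $\bm{z}_{j}=(z_{sj})\in\mathbb{R}^{n}$, a weight $w_{j}>0$ and an addend $v_{j}\in\mathbb{R}$. Given a matrix $\bm{B}=(b_{st})$ and vectors $\bm{g},\bm{h}\in\mathbb{R}^{n}$, the problem is to
\begin{equation}
\begin{aligned}
&\text{minimize}&&\max_{j\in I_{k}}\Big(w_{j}\max_{1\leq s\leq n}|z_{sj}-x_{s}|+v_{j}\Big),\qquad k=1,\ldots,m,\\
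&\text{subject to}&&x_{t}+b_{st}\leq x_{s},\quad g_{s}\leq x_{s}\leq h_{s},\qquad s,t=1,\ldots,n.
\end{aligned}
\label{P-location}
\end{equation}
The case of one group is solved in \cite{K14} for unit weights, and in \cite{K20} for arbitrary weights.

Let $b_{st}^{\ast}$ be the entries of the matrix $\bm{B}^{\ast}$ over $\mathbb{R}_{\max,+}$. In ordinary notation, we define
\begin{align*}
\gamma_{i}&=\max_{s,t}\big(b_{st}^{\ast}+\max(z_{ti}-h_{s},g_{t}-z_{si})\big),\\
\delta_{ij}&=\max_{s,t}\big(b_{st}^{\ast}+\max(z_{tj}-z_{si},z_{ti}-z_{sj})\big),\\
\nu_{k}&=\max_{i,j\in I_{k}}\max\Big(w_{i}\gamma_{i}+v_{i},\frac{w_{i}w_{j}\delta_{ij}+w_{j}v_{i}+w_{i}v_{j}}{w_{i}+w_{j}}\Big).
\end{align*}

\begin{theorem}
Suppose that problem \eqref{P-location} is feasible. For $\bth\in\mathbb{R}^{m}$ and $j\in I_{l}$, put $R_{j}=(\theta_{l}-v_{j})/w_{j}$. Then $\bth$ belongs to the Pareto frontier if and only if
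\begin{equation}
\theta_{k}=\max\Big(\nu_{k},\max_{i\in I_{k},\,j\notin I_{k}}\big(w_{i}(\delta_{ij}-R_{j})+v_{i}\big)\Big),
\qquad k=1,\ldots,m.
\label{E-location}
\end{equation}
The locations with the values $\bth$ are given by $x_{s}=\max_{t}(b_{st}^{\ast}+u_{t})$, where
$$
\max\Big(g_{t},\max_{j}(z_{tj}-R_{j})\Big)
\leq u_{t}\leq
\min_{s}\Big(\min\big(h_{s},\min_{j}(z_{sj}+R_{j})\big)-b_{st}^{\ast}\Big).
$$
\end{theorem}
\begin{proof}
In $\mathbb{R}_{\max,+}$, the Chebyshev distance from $\bm{x}$ to $\bm{z}_{j}$ is $\bm{x}^{-}\bm{z}_{j}\oplus\bm{z}_{j}^{-}\bm{x}$. The objectives are bounded by $\bth$ exactly when this distance is at most $R_{j}$ for every $j$. We apply Corollary~\ref{C-linear} with one objective for each client. It shows that $\bth$ is attainable if and only if
$$
R_{i}\geq\gamma_{i},
\qquad
R_{i}+R_{j}\geq\delta_{ij}
$$
for all $i$ and $j$, including $i=j$.

The inequalities with all indices in $I_{k}$ amount to $\theta_{k}\geq\nu_{k}$. Those with $i\in I_{k}$ and $j\notin I_{k}$ give $\theta_{k}\geq w_{i}(\delta_{ij}-R_{j})+v_{i}$. Thus equations \eqref{E-location} imply that $\bth$ is attainable, and their right-hand sides are the values $\varphi_{k}(\bth)$ of Lemma~\ref{L-sweep}. This proves the first claim. The second follows from Lemma~\ref{L-system} applied to system \eqref{E-system} with $\bm{C}=\bm{B}$, the vectors $\bm{p}_{j}=\bm{q}_{j}=\bm{z}_{j}$, and the bounds $R_{j}$.
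\end{proof}

By Lemma~\ref{L-sweep}, one pass through equations \eqref{E-location}, used as assignments, takes any attainable vector to the frontier, and every point of the frontier arises in this way.

\section*{Conclusions}

We have extended the complete solution of the constrained problem of \cite{K14}, and of its later versions with one or two objectives, to any number of objectives. The frontier is described by trace equations and by a parametrization that can be evaluated in polynomial time. In the max-plus case with fixed $m\geq2$, its largest size has the order $n^{m}$. Under general two-sided inequalities, a complete description still exists, but the frontier may be disconnected and exponentially large.

Two questions remain open. When $m$ grows with $n$, our bounds determine the largest number of facets up to a factor exponential in $m$, but we have no equally sharp result for the vertices. It would also be useful to know whether the frontier under two-sided inequalities can be listed by solving a number of mean-payoff games that is polynomial in the size of the input and output.

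\begin{thebibliography}{99}

\bibitem{BCOQ}
F.~L. Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, Chichester, 1993.

\bibitem{BMS}
B.~Benek Gursoy, O.~Mason, and S.~Sergeev, ``The analytic hierarchy process, max algebra and multi-objective optimisation,'' arXiv:1207.6572.

\bibitem{Butkovic}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, London, 2010.

\bibitem{Carre}
B.~A. Carr\'e, ``An algebra for network routing problems,'' \emph{IMA J. Appl. Math.} \textbf{7} (1971) 273--294.

\bibitem{CG}
R.~A. Cuninghame-Green, \emph{Minimax Algebra}. Springer, Berlin, 1979.

\bibitem{Dress}
A.~W.~M. Dress, ``Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups,'' \emph{Adv. Math.} \textbf{53} (1984) 321--402.

\bibitem{Ehrgott}
M.~Ehrgott, \emph{Multicriteria Optimization}, 2nd ed. Springer, Berlin, 2005.

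\bibitem{HAM}
I.~Hassan, A.~Aminu, and L.~Muhammad, ``Tropical bi-objective pseudolinear optimization as parametric mean-payoff games,'' arXiv:2607.15481.

\bibitem{HJ}
S.~Herrmann and M.~Joswig, ``Bounds on the $f$-vectors of tight spans,'' \emph{Contrib. Discrete Math.} \textbf{2} (2007) 161--184.

\bibitem{JK}
M.~Joswig and K.~Kulas, ``Tropical and ordinary convexity combined,'' \emph{Adv. Geom.} \textbf{10} (2010) 333--352.

\bibitem{K14}
N.~Krivulin, ``Complete solution of a constrained tropical optimization problem with application to location analysis,'' in \emph{Relational and Algebraic Methods in Computer Science}, LNCS 8428, pp.~362--378. Springer, 2014. arXiv:1311.2795.

\bibitem{K15}
N.~Krivulin, ``A multidimensional tropical optimization problem with nonlinear objective function and linear constraints,'' \emph{Optimization} \textbf{64} (2015) 1107--1129.

\bibitem{K17}
N.~Krivulin, ``Direct solution to constrained tropical optimization problems with application to project scheduling,'' arXiv:1501.07591.

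\bibitem{Kbi}
N.~Krivulin, ``Using tropical optimization techniques in bi-criteria decision problems,'' arXiv:1810.08662.

\bibitem{K20}
N.~Krivulin, ``Algebraic solution of minimax single-facility constrained location problems with Chebyshev and rectilinear distances,'' arXiv:1810.10255.

\bibitem{Ksch}
N.~Krivulin, ``Tropical optimization technique in bi-objective project scheduling under temporal constraints,'' arXiv:1907.09028.

\bibitem{Kcon}
N.~Krivulin, ``Algebraic solution to constrained bi-criteria decision problem of rating alternatives through pairwise comparisons,'' arXiv:1911.09700.

\bibitem{Kbox}
N.~Krivulin, ``Algebraic solution to box-constrained bi-criteria problem of rating alternatives through pairwise comparisons,'' \emph{Kybernetika} \textbf{58} (2022) 665--690.

\bibitem{Klex}
N.~Krivulin, ``Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation,'' arXiv:2205.10969.

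\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang, ``Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games,'' arXiv:2009.12930.

\bibitem{TFL}
B.~C. Tansel, R.~L. Francis, and T.~J. Lowe, ``A biobjective multifacility minimax location problem on a tree network,'' \emph{Transportation Sci.} \textbf{16} (1982) 407--429.

\end{thebibliography}

\end{document}
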